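# Approximation Schemes for Stochastic Knapsack with Interruptions and for Preemptive Scheduling with Polynomially Bounded Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximizing the expected value of the jobs that one machine finishes by their deadlines. Values and deadlines are deterministic, all jobs are available at time zero, and sizes are independent positive integer random variables with arbitrary, explicitly listed distributions. A policy may interrupt a job, either for good (*cancellation*) or with the option of resuming it (*preemption*). With a common deadline this is the stochastic knapsack problem. For this case we compute a $(1+\varepsilon)$-approximation to the optimal adaptive policy, without enlarging the knapsack, in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ under cancellation and $n^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ under preemption. Here $n$ is the number of jobs and $|I|$ is the input length. To our knowledge, only constant factors were known. For preemptive jobs with individual deadlines of at most $B$, we obtain a $(1+\varepsilon)$-approximation in time $(nB)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$, again with no deadline relaxed. The algorithms rest on a stochastic version of the earliest-deadline rule: some near-optimal policy takes the jobs in order of deadline, with few jobs ahead of their turn at any time. None of the three problems has a fully polynomial scheme unless P = NP, even with unary input.

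*Key words:* stochastic knapsack; stochastic scheduling; cancellation; preemption; approximation scheme

## 1. Introduction.

A classical scheduling problem gives us $n$ jobs with values $v_j$, sizes $s_j$, and deadlines $d_j$, and asks for a most valuable set of jobs that one machine can finish on time. With equal deadlines it is the knapsack problem. By Jackson's rule [13], a set of jobs that can be finished on time at all can be finished in order of deadline. A dynamic program can therefore scan the jobs in this order and remember only the time used. This gives a pseudopolynomial algorithm (Lawler and Moore [15]) and an approximation scheme (Sahni [19]).

Suppose now that the sizes are random, and that we learn about a size only by working on the job. Jackson's rule fails, because it can pay to start a job early in order to find out how long it takes.

**Example 1.** Three jobs have deadline 3. Job 1 has size 2 and value 3. Job 2 has size 1 and value 1. Job 3 has value 10, and its size is equally likely to be 1 or 2. A policy that considers the jobs in the order 1, 2, 3 earns at most 11 in expectation. Starting with job 3 and then filling the remaining time earns 12.

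Without a fixed order, the natural dynamic program must remember the state of every job. Dean, Goemans, and Vondrák [7] initiated the study of approximation algorithms for the stochastic knapsack problem, and two parts of their paper lead to our question. First, they observe that the ability to cancel a long-running job can raise the optimum by a factor of order $n$, and they leave that variant aside. Second, they introduce the *ordered adaptive* model, in which the jobs are scanned in a fixed order and dynamic programming applies again. They show that this restriction costs at most a constant factor.

We show that these two ideas fit together. When jobs can be interrupted, an ordered policy that is allowed a few exceptions loses almost nothing against the optimal adaptive policy.

**1.1. Outline of results.** After the definitions in §2, we consider "light" jobs, no one of which contributes much value. In §3 we bound what an adaptive policy can earn from them, and in §4 we nearly match this bound with one pass in order of deadline. Section 5 shows that the other jobs either belong to a small fixed set or are so long that few can be in progress at once.

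Section 6 contains the structural theorem, which describes a $(1+\varepsilon)$-approximate policy. For a common deadline, in either model, the policy can follow *any* prescribed order with $\mathrm{poly}(1/\varepsilon)$ exceptions. For preemptive jobs with deadlines of at most $B$, it can follow the deadline order, apart from a fixed set of $\mathrm{poly}(1/\varepsilon)\log(2B)$ jobs and $\mathrm{poly}(1/\varepsilon)$ further jobs at a time.

In §7 we derive deterministic algorithms that compute $(1+\varepsilon)$-approximate policies with the following running times.

| Model | Deadlines | Running time |
|---|---|---|
| Cancellation | common | $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(\lvert I\rvert)$ |
| Preemption | common | $n^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(\lvert I\rvert)$ |
| Preemption | individual, at most $B$ | $(nB)^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(\lvert I\rvert)$ |

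The first two rows allow binary numbers. The third is polynomial when $B$ is polynomially bounded, for example when the distributions are tabulated over the time horizon. The dependence on $B$ can be removed if deadlines may be stretched by a factor of $1+\varepsilon$. In §8 we show that all three problems are strongly NP-hard and have no fully polynomial scheme unless P = NP.

**1.2. Literature review.** Early work on stochastic scheduling with due dates identifies optimal policies for special distributions; see Pinedo [18]. For arbitrary distributions and uninterruptible jobs, Dean et al. [7] give a $(3+\varepsilon)$-approximation for a common deadline, which Bhalgat [3] improves to $2+\varepsilon$. Dean [6] obtains constant factors for individual deadlines. The loss of the ordered model is bounded by 9.5 in [7] and by 8.47 in Barak and Talgam-Cohen [2].

Gupta et al. [10] give constant-factor approximations with cancellation. The best ratio we know of for that model is $2+\varepsilon$, due to Li and Yuan [16]. Ma [17] obtains the same ratio when values are correlated with sizes. He also shows that preemption can be strictly stronger than cancellation. For preemption with a common deadline, constant factors follow from the results on Markovian bandits in [10, 17].

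The approximation schemes of Bhalgat et al. [4], Li and Yuan [16], and Fu et al. [9] for stochastic knapsack problems all enlarge the capacity by a factor of $1+\varepsilon$. This is a real relaxation, since a slightly larger knapsack can hold twice the value. We know of no earlier scheme with exact capacity for either of our models, and of none for preemptive stochastic jobs with individual deadlines.

Several of our tools are borrowed. The separation of small from large jobs and the step-function approximation of value functions appear in [7]; for the latter see also Halman et al. [11]. Lemma 3.1 is a form of Weber's prevailing-charge argument for the Gittins index [20]. The shift of quantiles in §6 resembles the linear grouping of Fernandez de la Vega and Lueker [8]. The algorithm for cancellation uses color coding (Alon et al. [1]).

## 2. Preliminaries.

**2.1. Definition of the problem.** There are $n\ge2$ jobs with rational values $v_j\ge0$ and integer deadlines $1\le d_1\le\dots\le d_n=B$. The sizes $s_j$ are independent positive integer random variables. Each distribution is given as a finite list of support points and rational probabilities. We write $|I|$ for the binary length of the input.

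**Definition 2.1 (Policies).** In each time slot $1,\dots,B$, a *preemptive policy* processes one unit of an unfinished job or stays idle. It then learns whether that job has finished. The *age* of a job is the number of units it has received. Job $j$ earns $v_j$ if its age reaches $s_j$ by time $d_j$. In a *cancellation policy*, the slots given to each job must be consecutive. In either model, $ADAPT$ denotes the maximum expected value of a policy of that model.

We consider cancellation only with a common deadline. To *run* job $j$ with *threshold* $\theta$ means to process it until it finishes or reaches age $\theta$. The run is *safe* if $\theta\le d_j$ and it would end by time $d_j$ even if the job reached age $\theta$. Put
$$w_j(\theta)=v_j\Pr[s_j\le\theta],\qquad \mu_j(\theta)=\mathbf E[\min\{s_j,\theta\}],\qquad w=\max_j w_j(d_j).$$
Then $w\le ADAPT\le nw$. We assume $w>0$.

Throughout the analysis, $\mathcal P$ is a deterministic optimal policy that never processes a job after its deadline. Let $A_j$ be the final age of job $j$ under $\mathcal P$. Let $\Theta_j\le d_j$ be the final age it would have if $s_j$ were replaced by its largest possible value. Thus $\Theta_j$ depends only on the other sizes.

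**Lemma 2.1.** *We have $A_j=\min\{s_j,\Theta_j\}$ and $ADAPT=\sum_j\mathbf E[w_j(\Theta_j)]$.*

**Proof.** The executions that define $A_j$ and $\Theta_j$ agree until job $j$ reaches age $s_j$. This gives the first identity, and shows that the job finishes exactly when $s_j\le\Theta_j$. The second identity follows because $s_j$ and $\Theta_j$ are independent. □

**2.2. Additional definitions.** Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and let $\bar F_j(t)=\Pr[s_j>t]$. Define
$$q_j=\min\bigl\{d_j,\ \min\{t:\bar F_j(t)\le\varepsilon\}\bigr\}.$$
It follows directly that
$$\mu_j(\theta)\ge\varepsilon\theta\quad(\theta\le q_j),\qquad w_j(\min\{\theta,q_j\})\ge(1-\varepsilon)w_j(\theta)\quad(\theta\le d_j).\tag{1}$$

Let $r=\varepsilon^{-2}$. The *checkpoints* of job $j$ are the ages
$$t_{j,i}=\min\{t\ge0:\bar F_j(t)\le(1-\varepsilon)^i\},\qquad i=0,\dots,r.$$
They need not be distinct. Note that $t_{j,0}=0$, that $w_j(t_{j,1})\ge\varepsilon v_j$, and that $\bar F_j(t_{j,r})\le\varepsilon$.

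A positive integer $\theta$ has *scale* $\ell$ if $2^{\ell-1}<\theta\le2^\ell$. We put $h=1$ if the deadlines are all equal. Otherwise we put $h=\lceil\log_2B\rceil+1$, the number of scales.

**Definition 2.2 (Granularity).** Let $L$ be a set of jobs. For a common deadline, let $\Gamma(L)=\max_{j\in L}v_j$. Otherwise, let
$$\Gamma(L)=\sum_{\ell=0}^{h-1}W_\ell,\qquad W_\ell=\max\{w_j(\theta): j\in L,\ \theta\le d_j,\ \theta\text{ has scale }\ell\}.$$
An empty maximum is zero.

## 3. Bounding adaptive policies on light jobs.

Let $\phi_j$ be the least concave function on $[0,\mu_j(q_j)]$ that lies on or above the points $(\mu_j(\theta),w_j(\theta))$ for $\theta=0,\dots,q_j$. It is nondecreasing, and we extend it to the right by a constant. The number $\phi_j(y)$ is the largest expected value of one run of job $j$ with a random threshold of at most $q_j$ and expected duration at most $y$.

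For $1\le a\le q_j$, let the *index* $\kappa_j(a)$ be the slope of $\phi_j$ on $[\mu_j(a-1),\mu_j(a)]$. This interval has length $\Pr[s_j\ge a]>\varepsilon$. Put $\kappa_j(a)=0$ for $a>q_j$, and let
$$K_j(\theta)=\sum_{a=1}^{\theta}\kappa_j(a).$$
The indices are nonincreasing in $a$, and $K_j(\theta)\le v_j/\varepsilon$. The first lemma lets us credit a policy for the time it spends on a job instead of for finishing it.

**Lemma 3.1.** $\mathbf E[K_j(A_j)]\ge(1-\varepsilon)\mathbf E[w_j(\Theta_j)]$.

**Proof.** Condition on $\Theta_j$ and put $\theta=\min\{\Theta_j,q_j\}$. By Lemma 2.1, the conditional expectation of $K_j(A_j)$ is
$$\sum_{a\le\theta}\kappa_j(a)\Pr[s_j\ge a]=\phi_j(\mu_j(\theta))\ge w_j(\theta).$$
Now apply (1). □

The ages $A_j$ can depend on each other in complicated ways. We will use only the fact that they are bounded by the independent sizes, together with the following uniform estimate. Its proof is the usual exponential-moment argument (Hoeffding [12]).

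**Lemma 3.2.** *Let $X_1,X_2,\dots$ be finitely many independent random functions from $[0,1]$ to $[0,Z]$, each continuous, nondecreasing, and zero at $0$. Let $X=\sum_jX_j$ and $G=\mathbf E[X]$. Then*
$$\mathbf E\Bigl[\sup_\tau\bigl((1-\varepsilon)X(\tau)-G(\tau)\bigr)\Bigr]\le5Z/\varepsilon^3.$$

**Proof.** Scale so that $Z=1$, and write $\Delta=(1-\varepsilon)X-G$. For $x\in[0,1]$, convexity gives
$$e^{\varepsilon(1-\varepsilon)x}\le1+(e^{\varepsilon(1-\varepsilon)}-1)x\le1+(\varepsilon-\varepsilon^2/4)x.$$
By independence, $\mathbf E[e^{\varepsilon\Delta(\tau)}]\le e^{-\varepsilon^2G(\tau)/4}$. Hence $\mathbf E[\Delta(\tau)^+]\le\varepsilon^{-1}e^{-\varepsilon^2G(\tau)/4}$.

Choose $0=\tau_0<\dots<\tau_m=1$ with $G(\tau_i)=i$ for $i<m$ and $G(1)\le m$. On $[\tau_{i-1},\tau_i]$ we have $\Delta\le\Delta(\tau_i)+1$. The expected supremum is therefore at most
$$1+\frac1\varepsilon\sum_{i\ge0}e^{-\varepsilon^2i/4}\le1+\frac1\varepsilon\Bigl(1+\frac4{\varepsilon^2}\Bigr)\le\frac5{\varepsilon^3}.\qquad\square$$

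We next redistribute the time that a policy spends on a set $L$. When deadlines differ, time may be passed only to later jobs, and the redistribution cannot look ahead. In the rest of this section and in §4, all job indices range over $L$.

**Lemma 3.3.** *Let the $\tilde s_j$ be independent and distributed like the $s_j$. Let $A_j$ be random integers with $0\le A_j\le\tilde s_j$ and otherwise arbitrary joint distribution. There are allowances $y_j\ge0$ such that*
$$\mathbf E\sum_j\phi_j(y_j)\ge(1-2\varepsilon)\,\mathbf E\sum_jK_j(A_j)-15\varepsilon^{-5}\Gamma(L),$$
*and the following holds.*

(a) *For a common deadline, the allowances are determined by $T=\sum_jA_j$, and $\sum_jy_j\le T$.*

(b) *Otherwise, $y_j$ is determined by $(A_i)_{i\le j}$, and $\sum_{i\le j}y_i\le\sum_{i\le j}A_i$ for every $j$.*

**Proof.** (a) Choose the allowances to maximize $\sum_j\phi_j(y_j)$ subject to $\sum_jy_j\le T$. For $\lambda\ge0$, put
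$$X(\lambda)=\sum_j\sum_{a\le\tilde s_j}(\kappa_j(a)-\lambda)^+,\qquad G(\lambda)=\mathbf E[X(\lambda)].$$
By duality for the fractional knapsack problem, $\sum_j\phi_j(y_j)=\min_{\lambda\ge0}(\lambda T+G(\lambda))$. On the other hand, $\sum_jK_j(A_j)\le\lambda T+X(\lambda)$ for every $\lambda\ge0$. Therefore
$$(1-\varepsilon)\sum_jK_j(A_j)-\sum_j\phi_j(y_j)\le\sup_{\lambda\ge0}\bigl((1-\varepsilon)X(\lambda)-G(\lambda)\bigr).$$
Apply Lemma 3.2 with $Z=\Gamma(L)/\varepsilon$, letting $\lambda$ decrease from the largest index to zero.

(b) For an integer $c$, say that age $a$ of job $j$ is in *class* $c$ if $(1+\varepsilon)^c\le\kappa_j(a)<(1+\varepsilon)^{c+1}$. Among the ages of job $j$ in class $c$, let $x_{jc}$ count those that are at most $A_j$, and let $X_{jc}$ count those that are at most $\tilde s_j$. Thus $x_{jc}\le X_{jc}$. Put $N_{jc}=\mathbf E[X_{jc}]$.

Keep an initially empty account for each class, and scan the jobs in order. At job $j$, deposit $(1-\varepsilon)x_{jc}$ in account $c$. Then withdraw $y_{jc}$, the smaller of the balance and $N_{jc}$. The allowances $y_j=\sum_cy_{jc}$ satisfy the conditions in (b).

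The classes correspond to intervals of lengths $N_{jc}$ in the domain of $\phi_j$, with disjoint interiors. On the interval of class $c$, the slope is at least $(1+\varepsilon)^c$. Concavity gives
$$\phi_j(y_j)\ge\sum_c(1+\varepsilon)^cy_{jc}.\tag{2}$$

The final balance of account $c$ is the maximum of $\sum_j((1-\varepsilon)x_{jc}-N_{jc})$ over all suffixes of $L$, including the empty one. Replacing $x_{jc}$ by $X_{jc}$ can only increase this maximum. Let $Z_c$ be the largest age in class $c$ of any job of $L$, or zero if there is none. Then $X_{jc}\le Z_c$. Apply Lemma 3.2, switching the terms $X_{jc}$ on linearly, one at a time, from the last job to the first. It shows that the expected final balance is at most $5Z_c/\varepsilon^3$. With (2), we obtain
$$\mathbf E\sum_j\phi_j(y_j)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\mathbf E\sum_jK_j(A_j)-\frac5{\varepsilon^3}\sum_c(1+\varepsilon)^cZ_c.\tag{3}$$

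It remains to bound the last sum. If $Z_c>0$, it is the last age in class $c$ of some job $j$. Hence $\mu_j(Z_c)$ is a breakpoint or the right endpoint of the concave envelope, and by (1),
$$w_j(Z_c)=\phi_j(\mu_j(Z_c))\ge(1+\varepsilon)^c\varepsilon Z_c.$$
If $Z_c$ has scale $\ell$, this gives $(1+\varepsilon)^cZ_c\le(1+\varepsilon)^c2^\ell\le2W_\ell/\varepsilon$. For fixed $\ell$, the middle expressions are distinct terms of a geometric progression, so their sum is at most $3W_\ell/\varepsilon^2$. The last sum in (3) is thus at most $3\Gamma(L)/\varepsilon^2$. □

## 4. An ordered policy for light jobs.

An allowance limits only the expected duration of a run. We now enforce the limits with certainty, which is possible because every run can be stopped at its threshold.

**Lemma 4.1.** *In the setting of Lemma 3.3, suppose that the actual sizes $(s_j)_{j\in L}$ are independent of $(\tilde s_j,A_j)_{j\in L}$. There is a randomized rule that takes the jobs of $L$ in order, runs each at most once, and has the following properties.*

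- *Its decision for job $j$ uses only earlier outcomes and the numbers $A_i$ with $d_i\le d_j$.*
- *The time spent on earlier jobs of $L$, plus the threshold of job $j$, is at most $\sum_{i:\,d_i\le d_j}A_i$.*
- *The expected value of the jobs it finishes is at least $(1-4\varepsilon)\,\mathbf E\sum_jK_j(A_j)-16\varepsilon^{-5}\Gamma(L)$.*

**Proof.** Condition on all the $A_j$, and hence on the allowances. Draw independent thresholds $\theta_j\le q_j$ with $\mathbf E[\mu_j(\theta_j)]\le y_j$ and $\mathbf E[w_j(\theta_j)]=\phi_j(y_j)$. Write $z_{j\theta}=\Pr[\theta_j=\theta]$. If $\theta_j>0$, then with probability $1-\varepsilon$, independently, job $j$ *requests* a run with threshold $\theta_j$. We will grant requests so as to earn at least
$$(1-\varepsilon)^2\sum_j\phi_j(y_j)-10\varepsilon^{-4}\Gamma(L)\tag{4}$$
in expectation. Together with Lemma 3.3, this gives the stated bound.

*Common deadline.* We may assume $T>0$. Ignore requests with threshold above $\varepsilon^3T/4$. By (1), the probabilities $z_{j\theta}$ of such thresholds sum to at most $4/\varepsilon^4$, so we lose at most $4\varepsilon^{-4}\Gamma(L)$. Grant any other request if its threshold fits in what remains of $T$.

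Let $Y$ be the time that the earlier requests not ignored would take if all were granted. It is a sum of independent terms, with mean at most $(1-\varepsilon)T$ and variance at most $\varepsilon^3T^2/4$. A refusal requires $Y>\mathbf E[Y]+\varepsilon T/2$. By Chebyshev's inequality, this event has probability at most $\varepsilon$. It is independent of the current request and size, so (4) follows.

*Individual deadlines.* Keep an initially empty account for each scale. Grant a request of scale $\ell$ if account $\ell$ holds at least $2^\ell$, and withdraw the time actually used. After the turn of job $j$, deposit in each account $\ell$ the amount
$$\sum_{\theta\text{ of scale }\ell}z_{j\theta}\,\mu_j(\theta).$$
These deposits total at most $y_j$, and no balance becomes negative. The first two properties therefore follow from Lemma 3.3(b).

Fix $j$ and $\ell$. Let $D$ be the total deposited in account $\ell$ before job $j$. Let $Y$ be the time that the earlier requests of scale $\ell$ would take if all were granted. The balance is at least $D-Y$, and $Y$ has mean $(1-\varepsilon)D$ and variance at most $2^\ell D$. If $D\ge4\cdot2^\ell/\varepsilon^3$, a refusal requires $Y>\mathbf E[Y]+\varepsilon D/2$. Again this has probability at most $\varepsilon$, independently of the current request and size.

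The jobs for which $D<4\cdot2^\ell/\varepsilon^3$ deposit at most $5\cdot2^\ell/\varepsilon^3$ in account $\ell$ altogether. By (1), their probabilities $z_{j\theta}$ at scale $\ell$ sum to at most $10/\varepsilon^4$. Refusing all these requests loses at most $10W_\ell/\varepsilon^4$. Summing over $\ell$ proves (4). □

## 5. Light, bulky, and special jobs.

Let $\delta=\varepsilon^7$ and $\gamma=\delta^2$. Call job $j$ *bulky* if $t_{j,1}>\gamma d_j$. Such a job must receive a fixed fraction of the time before its deadline to have an appreciable chance of finishing. We show that the other jobs have small granularity once a few of them are removed.

**Lemma 5.1.** *In polynomial time, we can partition the jobs that are not bulky into a set $S$ of special jobs and a set $L$ of light jobs, so that*
$$|S|\le2h/\delta\qquad\text{and}\qquad\Gamma(L)\le29\varepsilon^6\,ADAPT.$$

**Proof.** Fix a parameter $u>0$. For each $b\ge0$, consider the jobs that are not bulky and satisfy $2^b\le d_j<2^{b+1}$. Call a pair $(j,\theta)$ *eligible* if $j$ is such a job, $1\le\theta\le\gamma2^{b+1}$, and $w_j(\theta)\ge u$.

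Repeatedly select an eligible pair that maximizes $w_j(\theta)/\theta$ among the jobs not yet selected. Stop when the selected thresholds sum to at least $2^{b-2}$, or when no pair remains. Let $R_b$ be the sum of $w_j(\theta)$ over the selected pairs. Let $S$ consist of the jobs selected for all $b$.

The thresholds selected for $b$ sum to at most $2^{b-2}+\gamma2^{b+1}\le2^{b-1}$. If we perform all selected runs in order of $b$, those for $b$ end by time $2^b$ and are safe. Hence
$$u|S|\le\sum_bR_b\le ADAPT.\tag{5}$$

Try $u=2^i\delta w/h$ for $i=0,1,\dots$, and keep the first value for which $|S|\le2h/\delta$. By (5), we stop no later than the $i$ with $2^iw\le ADAPT<2^{i+1}w$. Thus there are $O(\log n)$ trials, and $hu\le\delta\,ADAPT$.

Now let $j$ be light, with $2^b\le d_j<2^{b+1}$. If $(j,\theta)$ is eligible, the selected thresholds for $b$ sum to at least $2^{b-2}$, and each selected pair has ratio at least $w_j(\theta)/\theta$. Consequently,
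$$w_j(\theta)\le u+4R_b\theta/2^b\qquad\text{for all }\theta\le\gamma2^{b+1}.$$
Since $j$ is not bulky, we may take $\theta=t_{j,1}$, which gives $\varepsilon v_j\le u+8\gamma R_b$. This proves the lemma for a common deadline.

In general, the last two inequalities show that for $\theta\le d_j$ of scale $\ell$,
$$\varepsilon w_j(\theta)\le u+R_b\min\{4\theta/2^b,\,8\gamma\}\le u+8\delta R_b\,2^{(\ell-b-1)/2}.$$
Here we bounded the minimum by the geometric mean. Since $\ell\le b+1$, we conclude that
$$\varepsilon\Gamma(L)\le hu+8\delta\sum_bR_b\sum_{\ell\le b+1}2^{(\ell-b-1)/2}\le29\delta\,ADAPT.\qquad\square$$

## 6. Nearly ordered policies.

We now extend the ordered adaptive model of [7] by permitting exceptions.

**Definition 6.1.** An *$(S,k)$-ordered policy* gives the jobs *turns* in the order $1,\dots,n$. At its turn a job may be run once, with any threshold, and it is never processed afterwards. Before its turn a job may be *advanced*, which means that it is run with one of its later checkpoints as threshold. At any moment, at most $k$ jobs outside $S$ have been advanced and are still awaiting their turn. All runs must be safe.

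**Theorem 6.1.** *Let $S$ be the set from Lemma 5.1, and let $k=\varepsilon^{-14}$.*

(a) *In the preemptive model with arbitrary deadlines, some $(S,k)$-ordered policy has expected value at least $(1-470\varepsilon)ADAPT$.*

(b) *In the cancellation model with a common deadline, the same bound is attained by a policy that first runs at most $2k$ adaptively chosen jobs and then gives the other jobs their turns in order. All its runs are safe.*

**Note.** With a common deadline, the numbering of the jobs is arbitrary and $|S|\le2\varepsilon^{-7}$. Thus every order is near-optimal with a number of exceptions that depends only on $\varepsilon$. Example 1 shows that exceptions cannot be avoided altogether.

**Proof.** We simulate $\mathcal P$ on *virtual sizes* $\tilde s_j$, which will be independent and distributed like the real ones. In this proof, $A_j$ and $\Theta_j$ refer to the simulation. The simulation has its own clock and takes no real time. After virtual slot $t$, the jobs with deadline $t$ receive their real turns, in order.

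*Light jobs.* For $j\in L$, we sample $\tilde s_j$ independently of everything else. The real job is touched only at its turn, where we apply Lemma 4.1. By then the numbers $A_i$ with $d_i\le d_j$ are known. The outcome is never reported to $\mathcal P$, so the independence required by that lemma holds.

*Other jobs.* For $j\notin L$, represent the real size as $s_j=\min\{t:\bar F_j(t)\le U_j\}$, with $U_j$ uniform on $(0,1)$. At the outset, we *discard* the job with probability $\varepsilon$. In that case we never process it, and we draw $\tilde U_j$ uniformly from $(1-\varepsilon,1)$. Otherwise we set $\tilde U_j=(1-\varepsilon)U_j$. Define
$$\tilde s_j=\min\{t:\bar F_j(t)\le\tilde U_j\}.$$
Since $\tilde U_j$ is uniform on $(0,1)$, the virtual size has the correct distribution. If the job is not discarded, then $\tilde s_j\ge s_j$.

We must be able to tell $\mathcal P$ when such a job finishes. Suppose that $\mathcal P$ gives its $a$th unit to a job $j\notin L$ that was not discarded. Let $i\le r$ be largest with $t_{j,i}\le a$. We advance the real job to age $t_{j,i}$, unless it has finished or is there already. There are three cases.

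1. The real job has finished. We draw $U_j$, once and for all, from its conditional distribution given $s_j$. This determines $\tilde s_j$.
2. The real job is unfinished and $i<r$. Then $U_j<\bar F_j(t_{j,i})\le(1-\varepsilon)^i$. Because $a<t_{j,i+1}$, we get $\tilde U_j<(1-\varepsilon)^{i+1}<\bar F_j(a)$. The virtual job is therefore unfinished too.
3. The real job is unfinished and $i=r$. We never process it again, and we draw a substitute for $U_j$, once and for all, from its conditional distribution. The substitute has the same joint distribution with our observations as $U_j$, so we may identify the two in the analysis.

At the turn of a job $j\notin L$ that is neither discarded nor finished, we run it with threshold $\min\{A_j,t_{j,r}\}$.

*Safety.* For a job outside $L$, every real threshold is at most the current virtual age. For the light jobs, Lemma 4.1 bounds the real time used, including the full length of the run about to begin, by the sum of their virtual ages. All virtual ages together sum to at most the virtual clock. Every real run of job $j$ begins while that clock is at most $d_j$. Hence all runs are safe.

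*Number of exceptions.* A job outside $S$ is advanced only if it is bulky and its virtual age is at least $t_{j,1}>\gamma d_j$. If it is still awaiting its turn at virtual time $t$, then $d_j\ge t$, and so its virtual age exceeds $\gamma t$. There are fewer than $1/\gamma=k$ such jobs.

*Value.* A job $j\notin L$ that is not discarded finishes exactly when $s_j\le\min\{A_j,t_{j,r}\}$. Since $A_j=\min\{\tilde s_j,\Theta_j\}$ and $\tilde s_j\ge s_j$, this is the event $s_j\le\min\{\Theta_j,t_{j,r}\}$. The variable $\Theta_j$ is independent of $U_j$ and of the decision to discard $j$. As $\bar F_j(t_{j,r})\le\varepsilon$, the job earns at least $(1-\varepsilon)^2\mathbf E[w_j(\Theta_j)]$ in expectation.

By Lemmas 3.1, 4.1, and 5.1, the light jobs earn at least
$$(1-5\varepsilon)\sum_{j\in L}\mathbf E[w_j(\Theta_j)]-464\varepsilon\,ADAPT.$$
Adding the two contributions and using Lemma 2.1 proves (a).

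For (b), the policy $\mathcal P$ works on each job in a single stretch, and $\Theta_j$ is determined when that stretch begins. We make one change. If a job has been advanced, we perform its last run as soon as its virtual stretch ends, instead of at its turn. This affects neither safety nor value.

No other real work intervenes between the runs of such a job. They therefore merge into one run with threshold $\min\{\Theta_j,t_{j,r}\}$. This run starts no later than the virtual stretch, so it is safe. All turns occur at virtual time $B$, so at most $|S|+k\le2k$ jobs are ever advanced, and these precede all other jobs. □

## 7. The approximation schemes.

The policies in Theorem 6.1 use an optimal policy as a subroutine. To obtain algorithms, we optimize directly over the restricted classes. Recall that a policy is $(1+\varepsilon)$-approximate if its expected value is at least $ADAPT/(1+\varepsilon)$.

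**Theorem 7.1.** *For the instances of §2.1, a $(1+\varepsilon)$-approximate policy can be computed deterministically, with no deadline relaxed, in time*

(a) *$(nB)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ for preemption with individual deadlines;*

(b) *$n^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ for preemption with a common deadline;*

(c) *$2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ for cancellation with a common deadline.*

**Proof.** It suffices to obtain $(1-O(\varepsilon))ADAPT$ and then rescale $\varepsilon$.

(a), (b) The *configuration* of an $(S,k)$-ordered policy records whose turn is next, and which jobs outside $S$ have been advanced and await their turn. For these jobs and the waiting special jobs, it also records either the current checkpoint or the fact that the job has finished. The number of configurations is at most
$$(n+1)\,(r+2)^{|S|}\,\bigl(n(r+2)+1\bigr)^k.\tag{6}$$
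Because $|S|\le2h/\delta$, this is $(nB)^{\mathrm{poly}(1/\varepsilon)}$ in case (a) and $n^{\mathrm{poly}(1/\varepsilon)}$ in case (b).

A *step* is an advance or a turn. The configuration $\sigma$ and the elapsed time $x$ determine the permitted steps and the distribution of their outcomes. Every sequence of steps has length at most $H=n(r+1)$. We thus have a finite acyclic Markov decision process. Its optimal value function $V_\sigma(x)$ also dominates randomized, history-dependent policies, including the one in Theorem 6.1(a). Moreover $V_\sigma(x)\le nw$, because $\Pr[s_j\le d_j\mid s_j>a]\le\Pr[s_j\le d_j]$.

Let $\eta=\varepsilon w/H$. By backward induction, with value zero after the last turn, define
$$\tilde V_\sigma(x)=\eta\Bigl\lfloor\frac1\eta\max_{\text{permitted steps}}\mathbf E\bigl[\text{value earned}+\tilde V_{\sigma'}(x')\bigr]\Bigr\rfloor,$$
where $(\sigma',x')$ is the state after the step. Then $V_\sigma(x)-\varepsilon w\le\tilde V_\sigma(x)\le V_\sigma(x)$. The policy that always takes a maximizing step earns at least $\tilde V_\sigma(x)$.

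A step that is safe at time $x$ is safe at earlier times. By induction, each $\tilde V_\sigma$ is nonincreasing, and so it has at most $nH/\varepsilon+1$ constant pieces. By the same monotonicity, at a turn we need only consider skipping the job or using a support point as threshold. One evaluation of $\tilde V_\sigma(x)$ therefore takes time $\mathrm{poly}(|I|,1/\varepsilon)$, and binary search over $x$ finds all the pieces. With (6), this proves (a) and (b).

(c) Color the jobs with $C=2k/\varepsilon$ colors. Consider policies with two phases, in which all runs are safe. The first phase runs adaptively chosen jobs of distinct colors, each once. The second gives turns, in order, to the jobs whose colors were not used in the first. No job is run twice, so these are cancellation policies.

A configuration now consists of the phase, the next turn, and the set of colors used in the first phase. There are $O(n2^C)$ configurations and at most $2n\le H$ steps. The dynamic program above, with support points as thresholds in both phases, optimizes over this class to within $\varepsilon w$.

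We run it for every coloring in the universal family of Carter and Wegman [5],
$$j\mapsto((\alpha j+\beta)\bmod P)\bmod C,\qquad1\le\alpha<P,\quad0\le\beta<P,$$
where $P\in(n,2n]$ is prime. Under a random member, two distinct jobs share a color with probability at most $1/C$.

To see that some member is good, simulate the policy of Theorem 6.1(b). Whenever it runs a job whose color is forbidden, skip the job and report an independently sampled outcome. The other runs remain safe, and the distribution of the simulated execution does not depend on the coloring. Given that execution, a job is skipped only if it shares a color with one of at most $2k$ other jobs. This has probability at most $2k/C=\varepsilon$. Some coloring thus preserves a $1-\varepsilon$ fraction of the expected value. We output the policy with the largest computed lower bound. □

For individual deadlines, a little extra time removes the dependence on $B$.

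**Corollary 7.1.** *For preemption with individual deadlines written in binary, we can compute in time $n^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$ a policy that earns at least $ADAPT/(1+\varepsilon)$ when each $d_j$ is extended to $(1+\varepsilon)d_j$. Here $ADAPT$ refers to the original deadlines.*

**Proof.** Let $Q=n/\varepsilon$, and give job $j$ the level $\lfloor\log_Qd_j\rfloor$. For some residue modulo $1/\varepsilon$, the levels with that residue contribute at most $\varepsilon\,ADAPT$ under $\mathcal P$. We try every residue and delete its levels. The remaining levels form groups of fewer than $1/\varepsilon$ consecutive levels. For the right residue, the separate optima of the groups sum to at least $(1-\varepsilon)ADAPT$.

In a group with smallest deadline $d$, let $g=\lceil d/Q\rceil$. Round sizes up to multiples of $g$, and extend deadlines by $n(g-1)\le\varepsilon d$. Any policy for the group can then be imitated in blocks of length $g$. When it begins a new block of a job, we process the whole block, and if the job finishes we sample its exact size conditionally. In units of $g$ the horizon is at most $2Q^{1/\varepsilon}$, so Theorem 7.1(a) applies within the stated time.

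Execute the resulting policies in order of level. Each group is delayed by at most $(1+\varepsilon)d/(Q-1)\le\varepsilon d$. Rescaling $\varepsilon$ completes the proof. □

## 8. There is no fully polynomial scheme.

With deterministic sizes, all our problems have schemes that are polynomial in $1/\varepsilon$ [19]. This property does not survive random sizes.

**Theorem 8.1.** *Under either cancellation or preemption, it is NP-hard to approximate $ADAPT$ within a factor of $1+1/f(n)$, for some polynomial $f$. This holds for a common deadline, even if all sizes, values, and denominators of probabilities are polynomially bounded integers.*

**Proof.** Given a loopless directed graph on $\{1,\dots,N\}$, it is NP-hard to compute the largest number $\alpha$ of forward arcs in a linear order of the vertices (Karp [14]). Put
$$m_i=10(N+1)^3+2i\quad(0\le i\le N),\qquad x_{ij}=2(N+1)\bigl((i-1)N+j\bigr)\quad(1\le i,j\le N).$$
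The deadline is $B=\sum_im_i$. Let $M=B+N+1$ and $p=1/(4N^4M)$.

There are *main jobs* $0,\dots,N$, and job $i$ has value $m_i+1$. Job $0$ has size $m_0$. Job $i\ge1$ has size $m_i+x_{ij}$ with probability $p$ for each $j$, in which case we say it *overruns*. Otherwise it has size $m_i$.

There are also deterministic *fillers*, with value equal to size. We have one of size $m_0-x_{ij}-1$ for every pair $(i,j)$, and one of size $m_j-x_{ij}$ for every arc $(i,j)$. The value of any schedule is at most the time used plus the number of main jobs finished, and hence at most $M$.

No job overruns with probability $p_0=(1-Np)^N$. *Scenario* $(i,j)$, in which only job $i$ overruns and does so by $x_{ij}$, has probability $p_1=p(1-Np)^{N-1}\ge p/2$. Outcomes with several overruns contribute at most $N^4p^2M/2\le p_1/4$ to any expected value. With $\Lambda=p_0M+p_1\sum_{i,j}(M-2-x_{ij})$, we claim that
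$$\Lambda+p_1\alpha\le ADAPT\le\Lambda+p_1(\alpha+1/4).\tag{7}$$

For the lower bound, run the main jobs to completion in an optimal vertex order, with job $0$ last. Suppose job $i$ overruns by $x_{ij}$. If $(i,j)$ is a forward arc, replace job $j$ by the filler of size $m_j-x_{ij}$. Otherwise, replace job $0$ by the filler of size $m_0-x_{ij}-1$. In scenario $(i,j)$, these choices earn $M-1-x_{ij}$ and $M-2-x_{ij}$, respectively.

For the upper bound, take a deterministic optimal policy. It must finish all main jobs when none overruns, since otherwise its expected value is at most $M-p_0\le p_0M-1/2$. Order the main jobs by their completion times in this execution. In scenario $(i,j)$, the execution is the same until job $i$ reaches age $m_i$, and at most $N$ main jobs finish.

If job $i$ does not finish, the value is at most $B-m_i+N\le M-2-x_{ij}$. If it finishes, the value is at most $M-1-x_{ij}$. Equality requires that exactly one main job $j'$ is omitted, necessarily one that follows $i$ in the order, and that fillers of total size $m_{j'}-x_{ij}$ finish. Any two fillers are too long, and those of the first kind have odd size. Hence $m_{j'}-x_{ij}=m_l-x_{i'l}$ for some arc $(i',l)$. Reducing modulo $2(N+1)$ gives $l=j'$, and then $(i',l)=(i,j)$. So equality is possible only if $(i,j)$ is a forward arc. Since values are integers, (7) follows.

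By (7), an approximation of $ADAPT$ within a factor of $1+p/(8M)$ determines $\alpha$. □

The proof also covers algorithms that output a deterministic policy without its value. Executing a policy of this quality with no overruns reveals an optimal vertex order.

## 9. Conclusion.

For interruptible jobs with independent sizes and deterministic values, almost all of the advantage of an adaptive policy over an ordered one comes from a few jobs at a time. This yields approximation schemes with exact capacity for both interruptible versions of the stochastic knapsack problem, and with exact, polynomially bounded individual deadlines under preemption.

Two extensions remain open here. The first is a polynomial-time scheme for exact individual deadlines written in binary; our set of special jobs grows like $\log B$. The second is cancellation with individual deadlines. Our simulation may pause a long job so that light jobs can take their turns, which a cancellation policy cannot do.
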